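# Eliminating Disjunction from Function-Free Monadic Logic Programs over Classes of Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Zhang showed that disjunction can be eliminated from logic programs over infinite structures, and that over finite structures this is possible if and only if NP = coNP. This paper determines, with no complexity assumption, where disjunction can be eliminated when all programs are function-free and all auxiliary predicates are at most unary. For a class of Gaifman graphs closed under subgraphs, a translation exists if and only if, for some $k$, no graph in the class has $k$ disjoint cycles of length at least $k$. The criterion is the same for finite and for infinite structures. When it holds, normal programs capture monadic second-order logic over the finite ones. A second criterion is proved for minor-closed classes, for translations that may use a built-in successor and must be sound on all inputs. There the obstructions are disjoint flowers, that is, bundles of long cycles through one vertex. Even with a successor, no translation exists at treewidth two. Moreover, Zhang and Zhang's arity-preserving translation from second-order logic to disjunctive programs is shown not to extend to arity one.

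## 1 Introduction

Disjunction in rule heads lets an answer set program express co-NP conditions through the minimality of its stable models. It also makes those models harder to check. It is therefore natural to ask when a disjunctive program can be replaced by a normal one, and which auxiliary symbols the replacement needs.

Zhang and Zhang [15] studied this question under the general stable model semantics [8]. Over infinite structures they gave a translation that uses ternary auxiliary predicates. Over finite structures they proved that a translation exists exactly when NP = coNP. They also proved, for every $n>1$, that some disjunctive program with auxiliary arity $n$ has no normal equivalent with auxiliary arity below $2n$. That separation uses an input relation of arity $2n$.

The goal of this work is to find out how far the elimination of disjunction extends at arity one, the case their separation leaves out. We call a program *monadic* if it is function-free and its auxiliary predicates are at most unary. The usual encodings of colourability, reachability and kernels are of this kind. Rather than looking for one more separating property, we ask on which classes of inputs a translation between monadic programs exists.

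We obtain three results. Firstly, for a class of graphs closed under subgraphs, we show that monadic disjunction can be eliminated if and only if the class does not contain arbitrarily many disjoint, arbitrarily long cycles. Infinite domains make no difference here, in contrast with [15]. Secondly, we let the normal program use a built-in successor. For minor-closed classes, and for translations that are sound on all inputs, we show that the exact obstructions are then disjoint unions of flowers. The lower bound already applies at treewidth two. Lastly, we show that the hypothesis $n>1$ cannot be removed from the inclusion $\Sigma^1_{2,n}[\forall^n\exists^*]\le_{\mathsf{FIN}}\mathrm{DLP}_n$ of [15].

## 2 Preliminaries

Vocabularies are finite and consist of predicates only. Given a structure $\mathbb A$ and $S\subseteq A$, we write $\mathbb A[S]$ for the induced substructure. An *embedding* is an isomorphism onto an induced substructure. The *graph* of $\mathbb A$ is its Gaifman graph, in which two distinct elements are adjacent if they occur in a common tuple. MSO denotes monadic second-order logic. We write $\Sigma\le_{\mathcal K}\Lambda$ if each sentence of $\Sigma$ is equivalent over the class $\mathcal K$ to a sentence of $\Lambda$, and $\Sigma\simeq_{\mathcal K}\Lambda$ if this holds in both directions.

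Let $\mathcal C$ be a class of finite graphs. Then $\mathsf{FIN}(\mathcal C)$ consists of the finite structures whose graph is in $\mathcal C$. The class $\mathsf{INF}(\mathcal C)$ consists of the infinite structures such that every nonempty finite subgraph of their graph without isolated vertices is in $\mathcal C$. The union of these two classes is $\mathsf{ALL}(\mathcal C)$.

### 2.1 Logic Programs and Stable Models

A *disjunctive program* $\Pi$ is a finite set of rules. The body of a rule is a conjunction of literals, equality being allowed, and its head is a disjunction of atoms. A rule with empty head $\bot$ is a *constraint*. The program is *normal* if no head has more than one atom. Predicates that occur in heads are *intensional*, and $\mathrm{Ins}(\mathbb B)$ is the set of ground intensional atoms true in $\mathbb B$.

The *reduct* $\Pi^{\mathbb B}$ is obtained by grounding $\Pi$ over $\mathbb B$ and evaluating in $\mathbb B$ all body literals other than positive intensional atoms. Call $Y\subseteq\mathrm{Ins}(\mathbb B)$ *closed* if it is a model of $\Pi^{\mathbb B}$. Then $\mathbb B$ is a *stable model*, written $\mathbb B\models\mathrm{SM}(\Pi)$, if and only if $\mathrm{Ins}(\mathbb B)$ is closed and has no closed proper subset [15, Proposition 1].

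As in [15], $\mathrm{DLP}_1$ is the class of sentences $\exists\tau\,\mathrm{SM}(\Pi)$ in which the auxiliary predicates $\tau$ have arity at most one. The class $\mathrm{NLP}_1$ is its restriction to normal programs. Non-auxiliary predicates may have any arity and may be intensional.

Throughout, $v\ge2$ bounds the number of variables in a rule of the program under discussion. A *support* of a ground atom $\alpha$ is a pair $(S,N)$ such that $|S|\le v$ and $\bigwedge N\to\alpha$ is a rule of $\Pi^{\mathbb B[S]}$. The following facts are immediate from the definitions.

- **(L1)** If $Y$ is closed in $\mathbb B$, then its restriction to any $S$ is closed in $\mathbb B[S]$. Conversely, $Y$ is closed if its restrictions to all sets of at most $v$ elements are closed.
- **(L2)** An embedding of $\mathbb B[S]$ into a structure carries a support $(S,N)$ of $\alpha$ to a support of the image of $\alpha$.
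- **(L3)** If $\Pi$ is normal, then $\mathbb B$ is stable if and only if $\mathrm{Ins}(\mathbb B)$ is closed and each of its atoms is derivable by forward chaining from $\Pi^{\mathbb B}$.

In a stable model of a normal program, the *stage* of an atom is the round in which it is first derived. Each atom of $\mathrm{Ins}(\mathbb B)$ has an *early* support, meaning one in which all atoms of $N$ have smaller stages.

### 2.2 Graphs and Types

A *normal forest* of a graph is a rooted spanning forest, made of edges of the graph, in which every edge of the graph joins a vertex to one of its ancestors. The *bag* of a vertex $a$ is the set of proper ancestors of $a$ that are adjacent to $a$ or to a descendant of $a$. We need two known results.

- **(G1)** For every planar graph $H$ and every $k$ there is an $s$ with the following property. Each finite graph has either $k$ disjoint subgraphs with an $H$ minor, or a set of at most $s$ vertices whose removal leaves no $H$ minor [14].
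- **(G2)** Every finite graph has a normal forest, by depth-first search. So does every infinite graph that contains no subdivision of an infinite complete graph [12].

The *$q$-type* of a structure is its MSO theory of quantifier rank $q$. For a fixed vocabulary there are finitely many $q$-types. We use the following standard composition facts; see [4].

- **(M1)** There is a threshold $m$ such that the $q$-type of a disjoint union of finitely many structures depends only on the number of summands of each $q$-type, counted up to $m$.
- **(M2)** In the same way, the $q$-type of a finite labelled rooted tree depends only on the label of the root and on the number of child subtrees of each $q$-type, counted up to $m$.
- **(M3)** Let $\langle w\rangle$ be the labelled directed cycle spelled by a word $w$. There is a congruence $\approx$ of finite index on words such that $w\approx w'$ implies that $\langle w\rangle$ and $\langle w'\rangle$ have the same $q$-type. Each $\approx$-class is regular, so its set of lengths is ultimately periodic.

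## 3 Arbitrary Structures

This section treats finite and infinite structures together. Our aim is the following characterization.

**Theorem 1.** *Let $\mathcal C$ be a class of finite graphs closed under subgraphs. For function-free programs, the following are equivalent.*

1. *For some $k$, no graph in $\mathcal C$ has $k$ disjoint cycles of length at least $k$.*
2. $\mathrm{DLP}_1\le_{\mathsf{FIN}(\mathcal C)}\mathrm{NLP}_1$.
3. $\mathrm{DLP}_1\le_{\mathsf{INF}(\mathcal C)}\mathrm{NLP}_1$.
4. $\mathrm{DLP}_1\le_{\mathsf{ALL}(\mathcal C)}\mathrm{NLP}_1$.
5. $\mathrm{MSO}\le_{\mathsf{FIN}(\mathcal C)}\mathrm{NLP}_1$.

We first construct the translation. The idea is to guess a forest from which the input can be reconstructed, to check the guess, and then to evaluate the given sentence on the forest.

Our normal programs have three layers. The first guesses unary predicates by pairs of rules $\neg P'(x)\to P(x)$ and $\neg P(x)\to P'(x)$. The second is stratified and has heads of arity at most one. The third consists of constraints. By splitting [9], the stable models correspond to the guesses that pass the constraints.

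Such a program can use any existentially definable relation positively in a rule body. It can compute existentially definable sets and their complements, so it can count neighbours up to a constant. It can also keep a constant number of copies of each element, by keeping copies of its predicates. We describe programs in these terms.

Fix a number $c$ of colours and a radius $r$, and let $\mathbb A$ be the input.

**1. The guess.** The program guesses a set $X$ of *apices*. For each element $a$ it guesses a colour $\chi(a)$, a set $\mathrm{Up}(a)$ of colours, and at most one *parent colour*.

Two distinct elements are *linked* if they are adjacent or if one of them is an apex. We write $a\Rightarrow b$ if $a$ and $b$ are linked and $\chi(b)\in\mathrm{Up}(a)$, and we call this an *arc* of colour $\chi(b)$. If $\chi(b)$ is also the parent colour of $a$, then $b$ is a *parent* of $a$. All these relations are existentially definable.

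**2. The forest.** The program checks that every element has at most one parent. By recursion from the parentless elements, it checks that every element reaches one of them. The parent relation is then a rooted forest $T$.

Let $g_i(a)$ be the first element of colour $i$ on the path from $a$ to its root, $a$ included. The program checks that any two adjacent elements are joined by an arc in some direction. By another recursion, it checks that $g_i(a)$ exists whenever an arc of colour $i$ leaves $a$.

Call an arc $a\Rightarrow b$ of colour $i$ *correct* if $b=g_i(a)$. Call a guess *correct* if it passes the checks of step 2 and all its arcs are correct.

**3. The easy arcs.** If only one element has colour $i$, every arc of colour $i$ is correct. If $g_i(a)$ is at most $r$ levels above $a$, a constraint checks that the arcs of colour $i$ leaving $a$ are correct. The arcs covered by neither case are called *long*. The program can recognize long arcs, but so far it has no means of checking them.

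Two lemmas are needed. The first provides correct guesses, and the second shows what can be done with them.

**Lemma 1.** *Let $X\subseteq A$ be finite, and take a normal forest of the graph of $\mathbb A$ with $X$ removed. Let $T$ be obtained by placing $X$, as a path, above all its roots. Suppose that the bags of $T$ in the graph of linked pairs have size at most $w$. Then there is a correct guess with $w^2+w+1$ colours whose forest is $T$ and in which each apex has a colour of its own.*

*Proof.* Colour the elements by increasing depth. Give $a$ a colour that is used neither in $\mathrm{bag}(a)$ nor in $\mathrm{bag}(b)$ for any $b\in\mathrm{bag}(a)$. Let $\mathrm{Up}(a)$ be the set of colours in $\mathrm{bag}(a)$. Let the parent colour of $a$ be the colour of its parent in $T$, if it has one.

Suppose that $a$ is linked to its ancestor $b$. Then $b\in\mathrm{bag}(a)$, so $a\Rightarrow b$ holds and $b\Rightarrow a$ fails. Every element on the path from $a$ to $b$, other than $b$, has $b$ in its bag and hence has a different colour. Thus $b=g_{\chi(b)}(a)$. It follows that all arcs are correct and that the guessed parents are those of $T$. Finally, an apex is comparable with every element and lies in the bag of each of its proper descendants, so its colour is unique. ∎

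**Lemma 2.** *For each $\varphi\in\mathrm{DLP}_1$, the program can be extended so that a correct guess leads to a stable model if and only if $\mathbb A\models\varphi$. Over finite structures the same holds for each $\varphi\in\mathrm{MSO}$.*

*Proof.* Give $a$ the label $(R,i_1,\dots,i_n)$ if some tuple of $R$ contains $a$, has colours $i_1,\dots,i_n$, and satisfies $a\Rightarrow b$ for each entry $b\ne a$. These labels are existentially definable. We also record in the label of $a$ its colour and the values of the nullary predicates.

The distinct entries of a tuple are pairwise adjacent. Under a correct guess they therefore lie on one path to a root, and the deepest entry has an arc to each of the others. So each tuple is represented exactly once, at its deepest entry, and
$$R=\{(g_{i_1}(a),\dots,g_{i_n}(a)) : a\text{ has the label }(R,i_1,\dots,i_n)\}.$$
If $Z$ is closed under ancestors, the same equation recovers $\mathbb A[Z]$ from the labelled forest $T[Z]$. Consequently, a formula about $\mathbb A[Z]$ that quantifies over elements, sets of elements and subsets of the relations can be rewritten as an MSO formula about $T[Z]$.

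First let $\varphi\in\mathrm{MSO}$ and let $\mathbb A$ be finite. The program guesses the $q$-type of the subtree at each node, where $q$ is the rank of the rewritten sentence. It checks each guess against the guesses at the children, by (M2). Induction on height shows that only the true types pass. It then evaluates the sentence from the types at the roots, by (M1).

Now let $\varphi=\exists\tau\,\mathrm{SM}(\Pi)$, with $\mathbb A$ possibly infinite. The program guesses $\tau$, which gives an expansion $\mathbb B$, and it forms the labels for $\mathbb B$. Constraints check that $\mathrm{Ins}(\mathbb B)$ is closed. It remains to check minimality.

Say that an atom is *forced in $Z$* if it belongs to every closed subset of $\mathrm{Ins}(\mathbb B[Z])$. By (L1), this property is preserved when $Z$ grows. By (L1) and propositional compactness, $\mathbb B$ is stable if and only if each atom of $\mathrm{Ins}(\mathbb B)$ is forced in some finite set. Let $\psi(x)$ be an MSO formula on forests saying that all true intensional atoms that are nullary or represented at $x$ are forced in the represented structure. We must check that each $x$ lies in a finite ancestor-closed set $Z$ with $T[Z]\models\psi(x)$.

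For this, use types of a sufficient rank over forests in which one node may be marked. For each type $t$, introduce three unary predicates:

- $U_t(x)$ says that some finite subtree with root $x$, left unmarked, has type $t$. The subtree need not contain all descendants of $x$.
- $U^*_t(x)$ says the same with $x$ marked.
- $D_t(x)$ says that $x$ is a leaf of some finite ancestor-closed set in which replacing $x$ by a tree of type $t$ gives a forest whose marked node satisfies $\psi$.

By (M1) and (M2), at most $m$ children or roots of each type are ever needed. So $U_t(x)$ and $U^*_t(x)$ are defined by finitely many Horn rules from $U$-atoms of distinct children of $x$. Likewise, $D_t(x)$ is defined from a $D$-atom of the parent and $U$-atoms of distinct siblings. For a root $x$, it is defined from $U$-atoms of distinct other roots. The program finally requires that each $x$ satisfies $U^*_t(x)\wedge D_t(x)$ for some $t$. ∎

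We now turn to the lower bound. Let $E$ be binary and $M$ unary, and call the elements of $M$ *marks*. Let $\Pi_{\rm cyc}$ consist of the following rules, for $i,j\in\{1,2,3\}$:
$$\begin{aligned}
M(x)&\to C_1(x)\vee C_2(x)\vee C_3(x),\\
C_i(x)\wedge E(x,y)\wedge\neg M(y)&\to C_i(y),\\
C_i(x)\wedge E(x,y)\wedge M(y)\wedge C_i(y)&\to C_j(y),\\
M(x)\wedge\neg C_i(x)&\to\bot.
\end{aligned}$$
The sentence $\varphi_{\rm cyc}=\exists C_1C_2C_3\,\mathrm{SM}(\Pi_{\rm cyc})$ belongs to both $\mathrm{DLP}_1$ and MSO.

Consider a disjoint union of directed cycles, each with at least one mark, together with any number of isolated unmarked elements. The only candidate for a stable model makes all three $C_i$ true exactly on the cycles. On a cycle with one mark, the colour chosen at the mark travels around the cycle and triggers the third rule, so every atom on the cycle is forced. A cycle with several marks can be cut before each mark, and a proper 3-colouring of the resulting segments gives a smaller closed set. Hence $\varphi_{\rm cyc}$ holds in such a structure if and only if every cycle has exactly one mark.

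**Proposition 1.** *Suppose that $\mathcal C$ is closed under subgraphs and violates condition 1 of Theorem 1. Then $\varphi_{\rm cyc}$ is equivalent to no sentence of $\mathrm{NLP}_1$ over $\mathsf{FIN}(\mathcal C)$, and to none over $\mathsf{INF}(\mathcal C)$.*

*Proof.* Assume that $\exists\tau\,\mathrm{SM}(\Pi)$ is such a sentence. When $E$ is a partial function, an $E$-atom is determined by its first argument. So on such structures $\mathrm{SM}(\Pi)$ is equivalent to an MSO sentence, of rank $q\ge2$ say, even if $E$ is intensional. Take $m\ge v$ as in (M1) and $\approx$ as in (M3). Choose $p\ge1$ and $n_0$ so that the set of lengths of each $\approx$-class has period $p$ from $n_0$ on.

For a large $k$, the class $\mathcal C$ contains a disjoint union of $k$ cycles of length at least $k$. Orient the cycles and put one mark on each. In the infinite case, add infinitely many isolated elements. This structure has a stable expansion $\mathbb B$. The values of the nullary predicates stay fixed in what follows.

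Each cycle of $\mathbb B$ spells a word whose letters record the unary predicates. As $k$ is large, some $m+1$ of these words are equivalent. Let $w$ be one of them, of length $n\ge k>v$. Let $\mathbb B_1$ result from replacing these $m+1$ cycles by $m$ copies of $\langle w\rangle$. By (M1), $\mathbb B_1$ is stable.

*Claim.* The disjoint union $\mathbb B_2$ of $\mathbb B_1$ and $\langle w^{p+1}\rangle$ is stable.

Let $S\subseteq B_2$ have at most $v$ elements. It meets the new cycle in paths, each isomorphic to an induced path of $\langle w\rangle$. Since $m\ge v$, we can send these paths to different copies of $\langle w\rangle$ that do not meet $S$. This embeds $\mathbb B_2[S]$ in $\mathbb B_1$. So $\mathrm{Ins}(\mathbb B_2)$ is closed by (L1).

The atoms of $\mathbb B_1$ remain derivable in $\mathbb B_2$. Let $\pi$ wrap the new cycle around one copy of $\langle w\rangle$. We derive each true intensional atom $\alpha$ on the new cycle by induction on the stage of $\pi(\alpha)$ in $\mathbb B_1$.

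Take an early support $(S,N)$ of $\pi(\alpha)$. The connected component of $\mathbb B_1[S]$ that contains the arguments of $\pi(\alpha)$ is a path. Lift this path to the new cycle, around $\alpha$, and leave the rest of $S$ in place. By (L2), the result is a support of $\alpha$. Each of its atoms either belongs to $\mathbb B_1$ or projects to an atom of smaller stage. The claim follows by (L3).

It remains to return to the original graph. Choose $n'\equiv n\pmod p$ with $n_0\le n'<n_0+p$. As $k$ is large, $n-pn'\ge n_0$. So there are words $w_1\approx w$ of length $n'$ and $w_2\approx w$ of length $n-pn'$. The word $w'=w_1^{\,p}w_2$ has length $n$ and is equivalent to $w^{p+1}$.

In $\mathbb B_2$, replace the new cycle by $\langle w'\rangle$, and replace the $m$ copies of $\langle w\rangle$ by the other $m$ original cycles. By (M1) the result is stable. Its graph is isomorphic to that of $\mathbb B$, but one of its cycles has more than one mark. This is a contradiction. ∎

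We can now prove the theorem.

*Proof of Theorem 1.* By Proposition 1, each of conditions 2–5 implies condition 1.

Conversely, assume condition 1 with $k\ge3$. Apply (G1) with $H$ the cycle of length $k$. Each graph in $\mathcal C$ then has a set $X$ of at most $s$ vertices that meets all cycles of length at least $k$. By compactness, the same holds for the graph of each structure in $\mathsf{INF}(\mathcal C)$, since every finite union of its cycles belongs to $\mathcal C$.

By (G2), the graph with $X$ removed has a normal forest. Each of its edges spans fewer than $k$ levels. Lemma 1 thus applies with $w=s+k$, and for $r=k$ the resulting guess has no long arc.

Take the program of steps 1–3, let it reject every guess with a long arc, and extend it by Lemma 2. Every surviving guess is correct, and every structure in $\mathsf{ALL}(\mathcal C)$ has a correct guess without long arcs. This gives conditions 2–5. ∎

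The programs just constructed have only nullary and unary intensional predicates, so they define MSO properties. We thus have:

**Corollary 1.** *Under the conditions of Theorem 1, $\mathrm{NLP}_1\simeq_{\mathsf{FIN}(\mathcal C)}\mathrm{DLP}_1\simeq_{\mathsf{FIN}(\mathcal C)}\mathrm{MSO}$.*

*Remark 1.* Proposition 1 fails if one auxiliary unary function $f$ is allowed. On the cycles above, it suffices to require that $f$ is constant along $E$ and fixes every mark. In this sense the example is as strong as it can be on unions of cycles.

## 4 Successor Structures

This section asks how much a built-in order helps. As in [15], a *successor structure* is a finite structure with predicates $\mathrm{succ}$, $\mathrm{first}$ and $\mathrm{last}$ for the successor relation and the endpoints of a linear order. These predicates are ignored when we speak of its graph, and the sentence $\varphi$ to be translated does not mention them.

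A *sound translation of $\varphi$ for $\mathcal C$* is a sentence $\psi\in\mathrm{NLP}_1$ with two properties. It implies $\varphi$ over all successor structures, and it is equivalent to $\varphi$ over those whose graph is in $\mathcal C$. The translations of Section 3 are sound in this sense.

For $k\ge2$, the *flower* $F_k$ consists of a *hub* and $k$ disjoint paths on $k$ vertices, called *petals*. Both ends of each petal are adjacent to the hub. Let $kF_k$ be the disjoint union of $k$ such flowers.

**Theorem 2.** *Let $\mathcal C$ be a minor-closed class of finite graphs. For function-free programs, the following are equivalent.*

1. *For some $k$, the graph $kF_k$ is not in $\mathcal C$.*
2. *Every sentence of $\mathrm{DLP}_1$ has a sound translation for $\mathcal C$.*
3. *Every sentence of MSO has a sound translation for $\mathcal C$.*

For the translation we now have to check long arcs. The next lemma shows that, in the absence of flowers, they come in boundedly many bundles per component.

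**Lemma 3.** *Let $\ell=9k+25$, $r=4\ell$ and $d=2^{k+1}$. Let $T$ be a normal tree of a finite connected graph with no $F_k$ minor. Then there are at most $d$ vertices, called anchors, such that each end of each edge spanning more than $r$ levels is a descendant of an anchor, at most $r$ levels below it.*

*Proof.* Among the ends of such edges, take a maximal set $W$ whose members are at pairwise distance more than $2\ell$ in $T$. For each $x\in W$, take as an anchor the ancestor $2\ell$ levels above $x$, or the root if there is none. Every end is within distance $2\ell$ of $W$, so these anchors have the required property. It remains to bound $|W|$. Suppose that $|W|>d$.

For $x\in W$, choose an edge $e_x$ with end $x$ that spans more than $r$ levels. Let $P_x$ be the tree path from $x$ to the other end of $e_x$, and let $Q_x$ consist of the first $\ell$ edges of $P_x$. The paths $Q_x$ are pairwise vertex-disjoint. Let $T_0$ be the least subtree that contains all the $P_x$, and let $G_0$ be $T_0$ together with the edges $e_x$.

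Call a vertex *special* if it is an end of some $e_x$ or has degree at least three in $T_0$. There are at most $4|W|$ special vertices, and all other vertices of $G_0$ have degree two. So more than half of the paths $Q_x$ contain at most eight special vertices. Each such $Q_x$ has a subpath $R_x$ on $k+2$ non-special vertices. Let $f_x$ be the first edge of $R_x$. Let $u_x\in\mathbb F_2^W$ record which of the paths $P_y$ contain $f_x$.

No three of these vectors are equal. Indeed, if $u_x=u_y=u_z$, then each of $P_x,P_y,P_z$ contains all of $f_x,f_y,f_z$. One of these edges, say $f_y$, lies between the other two. Then $P_y$ passes through $f_x$ or $f_z$ before it reaches $f_y$. That edge lies in $Q_y$, which contradicts disjointness.

We thus have more than $2^{k-1}$ distinct vectors, and hence $k$ linearly independent ones. Delete the corresponding $k$ edges $f_x$ from $G_0$. The graph stays connected. Otherwise some of these edges would form an edge cut, which meets each cycle $P_y+e_y$ in an even number of edges, and their vectors would sum to zero.

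After the deletion, the $k$ inner vertices of each chosen $R_x$ form a pendant path. So $G_0$ without these $k$ paths is connected. Contracting it to one vertex exhibits an $F_k$ minor, a contradiction. ∎

A monadic program cannot carry the name of an element along a path. With a successor, however, it can test whether two elements are equal by testing a digraph for acyclicity.

**Proposition 2.** *If $\mathcal C$ is minor-closed and omits $kF_k$, then every sentence of $\mathrm{DLP}_1$ or MSO has a sound translation for $\mathcal C$.*

*Proof.* Take $r$ and $d$ from Lemma 3. We add two steps to steps 1–3 of Section 3.

**4. Bundles.** Call two long arcs $a\Rightarrow b$ and $a'\Rightarrow b'$ of the same colour $i$ *close* if $a$ and $a'$ have a common ancestor at most $r$ levels above each of them. Since both arcs are long, this implies $g_i(a)=g_i(a')$. The program checks that close arcs satisfy $b=b'$. In particular, a long arc is determined by its tail and its colour.

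The program then guesses a set of *tested* long arcs, and checks that each long arc is close to a tested one. If all tested arcs are correct, then so are all arcs.

**5. The acyclicity test.** Define a digraph $\Delta$ on copies of the elements. Its *main line* consists of the edges $a^-\to a^+$ for all $a$, and the edges $a^+\to b^-$ whenever $\mathrm{succ}(a,b)$ holds. For each tested arc $a\Rightarrow b$ of colour $i$, let $a=a_0,\dots,a_n=g$ be the tree path from $a$ to $g=g_i(a)$. We add the two paths
$$b^-\to a_0^{\uparrow i}\to\dots\to a_n^{\uparrow i}\to g^+
\qquad\text{and}\qquad
g^-\to a_n^{\downarrow i}\to\dots\to a_0^{\downarrow i}\to b^+ .$$
The copies that occur on these paths are computed by recursion. After that, the edges of $\Delta$ are existentially definable.

*Claim.* $\Delta$ is acyclic if and only if all tested arcs are correct.

Suppose that a tested arc has $b\ne g$. If $g$ precedes $b$ in the order, the first path closes a cycle with the main line. If $b$ precedes $g$, the second path does.

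Conversely, suppose that all tested arcs are correct. Added paths that share a node off the main line have the same $g$. So every excursion from the main line leads from some $g^-$ to $g^+$. No cycle avoids the main line, because $T$ is a forest. This proves the claim.

The program checks that all in-degrees in $\Delta$ are at most $dc+2$, and it computes each in-degree exactly. It can then use finitely many rules to derive $\mathrm{ok}(z)$ once $\mathrm{ok}$ has been derived for all in-neighbours of $z$. Requiring $\mathrm{ok}$ at every node checks that $\Delta$ is acyclic.

Thus, on any successor structure, every surviving guess is correct. After the extension of Lemma 2, the program implies the given sentence.

It remains to find a surviving guess when the graph is in $\mathcal C$. By (G1), a set $X$ of at most $s$ vertices meets all $F_k$ minors. Take a normal tree of each remaining component and apply Lemma 3 to it. A bag then consists of apices, of some of the $r$ nearest ancestors, and of at most $d(r+1)$ further ancestors. So Lemma 1 applies, with a number $c$ of colours that depends only on $k$.

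Each long arc of the resulting guess lies within one component. For each anchor and each colour, test one long arc of that colour whose tail is at most $r$ levels below the anchor, if there is one. Every long arc is then close to a tested one. Each component has at most $dc$ tested arcs, so the bound on in-degrees holds. All checks succeed. ∎

Step 5 needs bounded in-degrees, because a rule has only boundedly many premises. We next show that no other method avoids this limitation. Let $\Pi_{\rm fl}$ consist of the rules
$$\begin{aligned}
\mathrm{Beg}(h,x)\wedge\mathrm{End}(h,y)&\to P(x)\vee P(y),\\
E(x,y)\wedge P(x)&\to P(y),\\
E(x,y)\wedge P(y)&\to P(x),\\
\mathrm{Beg}(h,x)\wedge\neg P(x)&\to\bot.
\end{aligned}$$
The sentence $\varphi_{\rm fl}=\exists P\,\mathrm{SM}(\Pi_{\rm fl})$ again belongs to both $\mathrm{DLP}_1$ and MSO.

Consider structures made of hubs, isolated elements and disjoint directed $E$-paths. The first vertex of each path is attached to one hub by $\mathrm{Beg}$, and its last vertex is attached to one hub by $\mathrm{End}$. The only candidate for a stable model makes $P$ true exactly on the paths. A path that returns to its own hub is forced by the first three rules. If a path joins two different hubs, removing $P$ from that path alone leaves a closed set. So $\varphi_{\rm fl}$ holds if and only if every path returns to its own hub.

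**Proposition 3.** *Let $\psi\in\mathrm{NLP}_1$ hold in every successor structure that satisfies $\varphi_{\rm fl}$ and whose graph is a minor of some $kF_k$. Then $\psi$ also holds in a successor structure that violates $\varphi_{\rm fl}$ and whose graph has treewidth two.*

*Proof.* Let $\psi=\exists\tau\,\mathrm{SM}(\Pi)$. Take $H$ hubs with $K$ petals each, every petal having $3v+2$ vertices. The number $H$ will depend only on $\Pi$, and $K$ only on $\Pi$ and $H$.

The successor relation lists the elements in rows $0,\dots,K$. Row 0 contains the hubs. Each other row contains one petal of each hub, listed in path order. We pad the rows with isolated elements, so that the hubs, the ends of petals and the boundaries of rows are pairwise more than $3v$ positions apart. Let $\mathbb B$ be a stable expansion of this structure.

The plan is to find a row that affects the rest of the derivation only through its two ends, and then to cross two petals in that row.

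An atom $\mathrm{Beg}(h,x)$ or $\mathrm{End}(h,x)$ is *located* at $x$. Any other atom is located at its arguments. An *interval* is a set of at most $v$ consecutive elements. The *blocks* of a set of at most $v$ elements are the maximal intervals in it. In a support of $\alpha$, the *own block* is the block in which $\alpha$ is located; nullary atoms have no own block.

*Claim 1.* If $K$ is large enough, there is a row $Z$ other than row 0 such that every atom of $\mathrm{Ins}(\mathbb B)$ has an early support in which only the own block can meet $Z$.

An interval without a hub contains at most one end of a petal. Its *kind* consists of its isomorphism type and, if it contains such an end, of the position of that end, the attaching predicate and the hub.

Fix a kind, and fix a set of true intensional atoms located in an interval of that kind, identified by their positions. Sort the intervals of this kind by the largest stage of these atoms. Call the first $v(v+2)+1$ intervals *witnesses*, or all of them if there are fewer. Over all choices there are $O(H)$ witnesses, with a constant that depends only on $\Pi$. So for large $K$, some row $Z$ other than row 0 meets no witness.

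Take an early support $(S,N)$. Suppose that it has a block $I$ which is not the own block, contains no hub and is not a witness. Consider the witnesses for the kind of $I$ and for the atoms of $N$ located in $I$. Each element of $S\setminus I$ lies in or next to at most $v+2$ of them. So one of them neither meets nor touches $S\setminus I$. Moving $I$ onto it is an embedding, and the new support is still early. We treat all such blocks in turn. Blocks that contain a hub lie in row 0, so the claim follows.

Fix such a row $Z$ and such supports. Call an atom of $\mathrm{Ins}(\mathbb B)$ *inner* if it has positive arity and is located within $Z$, and *outer* otherwise. A *border atom* is an inner atom located among the first $v$ or the last $v$ elements of $Z$. The *phase* of an atom is the number of border atoms of smaller stage. The number of phases is bounded in terms of $\Pi$ alone.

For a hub $h$, let $y_h$ be the last vertex of its petal in $Z$. The *profile* of $h$ consists of:

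- the isomorphism type of the elements at most $v+1$ positions from $y_h$; and
- the set of isomorphism types of the structures $(\mathbb B[S\cup\{h\}],h)$, where $|S|\le v$ and $S\cap Z=\emptyset$, with each true intensional atom labelled by its phase.

The number of profiles is bounded in terms of $\Pi$ alone, and we take $H$ larger than this bound. Then two hubs $h\ne h'$ have the same profile. Put $y=y_h$ and $y'=y_{h'}$.

Let $\mathbb B'$ result from replacing $\mathrm{End}(h,y)$ and $\mathrm{End}(h',y')$ by $\mathrm{End}(h',y)$ and $\mathrm{End}(h,y')$. If $\mathrm{End}$ is intensional, we identify each new atom with the old atom located at the same vertex. The structure $\mathbb B'$ violates $\varphi_{\rm fl}$. Every edge of its graph lies on exactly one cycle, so the graph has treewidth two. It therefore suffices to prove the following.

*Claim 2.* $\mathbb B'$ is stable.

Let $|S|\le v$. For some $j\in\{1,\dots,v+1\}$, no element of $S$ is exactly $j$ positions from $y$ or $y'$. Exchange the elements fewer than $j$ positions from $y$ with the corresponding elements around $y'$, and fix all others. This embeds $\mathbb B'[S]$ in $\mathbb B$. So $\mathrm{Ins}(\mathbb B')$ is closed by (L1).

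To derive the atoms, we reorder them. They are ordered first by phase, then with outer atoms before inner ones, and then by their stage in $\mathbb B$. We show that each atom $\alpha$ has a support in $\mathbb B'$ whose atoms precede $\alpha$ in this order. Let $(S,N)$ be the support of $\alpha$ given by Claim 1.

If $\alpha$ is outer, then $S$ meets $Z$ only among the first $v$ or the last $v$ elements of $Z$. So $(S,N)$ is still a support in $\mathbb B'$. Its outer atoms have smaller stage and no larger phase. Its inner atoms are border atoms of smaller stage, and hence of strictly smaller phase.

If $\alpha$ is inner and its own block contains neither $y$ nor $y'$, then $(S,N)$ is again a support in $\mathbb B'$. All its atoms have smaller stage and no larger phase, so they precede $\alpha$.

Finally, suppose that $\alpha$ is inner and that its own block $I$ contains $y$; the case of $y'$ is symmetric. The only tuple that joins $I$ to the outside of $Z$ is $\mathrm{End}(h,y)$. Since the profiles agree, some embedding of $\mathbb B[(S\setminus I)\cup\{h\}]$ into the outside of $Z$ sends $h$ to $h'$ and preserves phases. Together with the identity on $I$, it embeds $\mathbb B[S]$ in $\mathbb B'$ and gives a support of $\alpha$. The atoms of this support that are located in $I$ have smaller stage than $\alpha$. The others are outer atoms of no larger phase. So all of them precede $\alpha$.

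By induction along the order, every atom is derivable. Hence $\mathbb B'$ is stable by (L3). ∎

*Proof of Theorem 2.* Condition 1 implies the other two by Proposition 2. If condition 1 fails, then $\mathcal C$ contains all minors of all the graphs $kF_k$. By Proposition 3, $\varphi_{\rm fl}$ then has no sound translation for $\mathcal C$. ∎

Both structures in the proof of Proposition 3 have treewidth two. So at that treewidth the soundness requirement can be dropped.

**Corollary 2.** *No sentence of $\mathrm{NLP}_1$ is equivalent to $\varphi_{\rm fl}$ over the successor structures whose graphs have treewidth at most two.*

## 5 Finite Structures

We finally consider the limits of monadic disjunctive programs themselves. Let $\Sigma^1_{2,n}[\forall^n\exists^*]$ consist of the sentences $\exists\tau\forall\sigma\forall x_1\cdots\forall x_n\exists\bar y\,\vartheta$, where $\tau$ and $\sigma$ are predicates of arity at most $n$ and $\vartheta$ is quantifier-free.

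Zhang and Zhang translate this class into disjunctive programs of auxiliary arity $n$. They do so over successor structures for all $n>0$, and over the class $\mathsf{FIN}$ of all finite structures for all $n>1$ [15, Lemma 4 and Proposition 7]. The remaining case is false.

**Theorem 3.** $\Sigma^1_{2,1}[\forall^1\exists^*]\not\le_{\mathsf{FIN}}\mathrm{DLP}_1$, *already over structures whose graphs have treewidth two.*

*Proof.* The vocabulary has red and blue directed edges, and unary predicates for sources and targets. Let $\varphi$ say that from each source some target is reachable both by a red path and by a blue path. Equivalently, for all sets $Y,Y'$ and each source $x\in Y\cap Y'$, one of the following holds: a red edge leaves $Y$, a blue edge leaves $Y'$, or $Y\cap Y'$ contains a target. So $\varphi\in\Sigma^1_{2,1}[\forall^1\exists^*]$.

Assume that $\varphi$ is equivalent to $\exists\tau\,\mathrm{SM}(\Pi)\in\mathrm{DLP}_1$, and put $n=v+2$. A *gadget* has levels $0,\dots,n$. It contains a blue path through these levels, from a vertex $h$ to a target $t$. It also contains many red paths $x_1\to\dots\to x_{n-1}\to t$, which share only $t$. Here $x_i$ is on level $i$, and $x_1$ is a source with a blue edge to $h$. We call $x_1,\dots,x_{n-1}$ a *strand*. All edges join consecutive levels.

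A disjoint union of gadgets satisfies $\varphi$, so it has a stable expansion $\mathbb B$. With enough strands, each expanded gadget has $v$ identically labelled strands. With enough gadgets, two expanded gadgets $\Theta$ and $\Theta'$ are isomorphic, by a level-preserving map $\iota$.

Let $P$ be one of $v$ identically labelled strands of $\Theta$. Form $\mathbb B'$ by adding a fresh copy $P^*$ of $P$, attached to the vertex $h$ of $\Theta$ and to the target of $\Theta'$. Then $\mathbb B'$ violates $\varphi$, and both structures have treewidth two. We show that $\mathbb B'$ is stable. Note that each set $S$ of at most $v$ elements misses some level $j\in\{1,\dots,n-1\}$.

For closedness, let $S\subseteq B'$ meet $P^*$. Send its elements on $P^*$ below level $j$ to a strand of $\Theta$ that is labelled like $P$ and does not meet $S$. Send those above level $j$ to such a strand of $\Theta'$. This embeds $\mathbb B'[S]$ in $\mathbb B$. So $\mathrm{Ins}(\mathbb B')$ is closed by (L1).

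For minimality, let $Y\subseteq\mathrm{Ins}(\mathbb B')$ be closed. Its restriction to $\mathbb B$ is closed, so $Y\supseteq\mathrm{Ins}(\mathbb B)$. The atoms of $\mathbb B'$ that involve $P^*$ correspond one-to-one to the atoms of $\mathbb B$ that involve $P$. Let $Y_0$ be obtained from $\mathrm{Ins}(\mathbb B)$ by removing the counterparts of the atoms missing from $Y$.

Given $S\subseteq B$ with at most $v$ elements, choose a missing level $j$. Send $S\cap P$ to $P^*$. Send the other elements of $S$ in $\Theta\cup\Theta'$ above level $j$ to the opposite gadget, by $\iota$ or $\iota^{-1}$. Fix the rest of $S$. This embeds $\mathbb B[S]$ in $\mathbb B'$, and an atom over $S$ is in $Y_0$ exactly when its image is in $Y$.

By (L1), $Y_0$ is closed in $\mathbb B$. Hence $Y_0=\mathrm{Ins}(\mathbb B)$, and so $Y=\mathrm{Ins}(\mathbb B')$. Thus $\mathbb B'$ is stable, a contradiction. ∎

## 6 Conclusion and Related Work

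Theorems 1 and 2, with Corollary 2, settle whether monadic disjunction can be eliminated on several familiar classes, as shown in Table 1.

| Class of graphs | Without order | With a built-in successor |
|---|---|---|
| Bounded cycle length after deleting boundedly many vertices | yes | yes |
| Maximum degree two | no | yes |
| Treewidth at most two, or any larger class | no | no |

*Table 1: Translatability from $\mathrm{DLP}_1$ to $\mathrm{NLP}_1$.*

Theorem 2 does not classify classes that are closed only under subgraphs. Nor does it classify translations that may be unsound outside the class. All our lower bounds exclude auxiliary functions, whereas the separation in [15] for $n>1$ allows them.

The closest work is that of Zhang and Zhang [15], whose framework we have used. Zhou [16] separated first-order disjunctive programs from normal ones without auxiliary predicates, and with auxiliary predicates under the assumption NP ≠ coNP. The separations here allow monadic auxiliary predicates, are unconditional, and use only unary and binary inputs. Those of Sections 3 and 4 are matched by translations. The form of Theorem 1 follows Elberfeld, Grohe and Tantau [6], who characterized the subgraph-closed classes on which first-order logic and MSO coincide.

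Several ingredients come from earlier work. Our two disjunctive programs use the saturation technique; see [5]. The evaluation of types in Lemma 2 follows Gottlob and Koch [10] and Gottlob, Pichler and Wei [11]. Guessing a forest by means of a colouring is standard in the work of Courcelle [4]. The wrapped cycle in Proposition 1 is a covering argument in the style of Angluin [1]. Crossing two edges with equal neighbourhoods is familiar from monadic NP [7]; the additional task in Proposition 3 is to keep the derivation well founded. Kari and Moore [13] used acyclicity to compare permutations in picture languages, an idea related to step 5.

Three known results make MSO available on all graphs of bounded treewidth. Monadic Datalog expresses MSO when a tree decomposition is part of the input [11]. MSO can itself define such a decomposition [2]. MSO properties can be certified locally with labels of logarithmic size [3]; the introductory case there uses normal trees, as we do, and checks them by vertex identifiers. Corollary 2 shows that no such result holds for monadic normal programs. Already at treewidth two, guessing, recursion and a built-in successor together cannot replace the given decomposition.

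## References

[1] D. Angluin. Local and global properties in networks of processors. *Proceedings of STOC*, 1980.

[2] M. Bojańczyk and M. Pilipczuk. Definability equals recognizability for graphs of bounded treewidth. *Proceedings of LICS*, 2016. arXiv:1605.03045.

[3] L. Cook, E. J. Kim and T. Masařík. A tight meta-theorem for LOCAL certification of MSO₂ properties within bounded treewidth graphs. arXiv:2503.19671, 2025.

[4] B. Courcelle and J. Engelfriet. *Graph Structure and Monadic Second-Order Logic*. Cambridge University Press, 2012.

[5] T. Eiter, G. Gottlob and H. Mannila. Disjunctive Datalog. *ACM Transactions on Database Systems* 22, 1997.

[6] M. Elberfeld, M. Grohe and T. Tantau. Where first-order and monadic second-order logic coincide. *ACM Transactions on Computational Logic* 17, 2016.

[7] R. Fagin, L. Stockmeyer and M. Vardi. On monadic NP vs. monadic co-NP. *Information and Computation* 120, 1995.

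[8] P. Ferraris, J. Lee and V. Lifschitz. Stable models and circumscription. *Artificial Intelligence* 175, 2011.

[9] P. Ferraris, J. Lee, V. Lifschitz and R. Palla. Symmetric splitting in the general theory of stable models. *Proceedings of IJCAI*, 2009.

[10] G. Gottlob and C. Koch. Monadic Datalog and the expressive power of languages for Web information extraction. *Journal of the ACM* 51, 2004.

[11] G. Gottlob, R. Pichler and F. Wei. Monadic Datalog over finite structures with bounded treewidth. arXiv:0809.3140, 2008.

[12] R. Halin. Simplicial decompositions of infinite graphs. *Annals of Discrete Mathematics* 3, 1978.

[13] J. Kari and C. Moore. New results on alternating and non-deterministic two-dimensional finite-state automata. *Proceedings of STACS*, 2001.

[14] N. Robertson and P. D. Seymour. Graph minors V: Excluding a planar graph. *Journal of Combinatorial Theory, Series B* 41, 1986.

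[15] H. Zhang and Y. Zhang. Expressiveness of logic programs under general stable model semantics. arXiv:1412.0773, 2014. Journal version in *ACM Transactions on Computational Logic* 18, 2017. Statement numbers refer to the arXiv version.

[16] Y. Zhou. First-order disjunctive logic programming vs normal logic programming. *Proceedings of IJCAI*, 2015.
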